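# At Small Stepsizes, the Gradient Tracking Winds Up Only on Circular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gradient Tracking algorithm is known to embed an integral action. We ask whether this integrator winds up when the speed of the agents' estimates is limited. We consider fixed strongly connected digraphs with self-loops, and costs with Lipschitz gradients and a strongly convex sum. We show that the algorithm contains an anti-windup compensator. If each limit is constant, or fluctuates by a factor at most $\beta$, convergence is global for all stepsizes below a constant times $1/\beta$, whatever the size of the limits. Whether $\beta$ matters depends on the graph. Call a graph circular if its agents can be placed on a circle, not all at one point, so that every link advances by a nonnegative angle smaller than half a turn. On a noncircular graph, one range of stepsizes works for all limits that leave every agent an unbounded range of motion. On every circular graph there are weights and convex quadratic costs for which, at every stepsize, limits switching between two positive values cause unbounded oscillations. On these instances the order $1/\beta$ is sharp.**

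***Index Terms*—Control for Optimization, Gradient Tracking, Anti-Windup, Distributed Optimization**

## I. Introduction

Windup is the oldest known side effect of integral control. While an actuator saturates, the integrator accumulates an error that the loop cannot correct, and large or sustained oscillations may follow [3], [4]. Notarnicola, Bin, Marconi and Notarstefano [1] showed that the Gradient Tracking algorithm is a distributed realization of a proportional-integral (PI) controller. In this article we ask whether it winds up. The question arises whenever the estimates cannot move arbitrarily fast, for instance because they are positions of vehicles or set-points of generators.

More specifically, we bound the Euclidean length of each step of each estimate, and we leave the controller unchanged. The PI law identified in [1] can then oscillate forever. The Gradient Tracking, however, differs from that law by a term that is visible only under saturation, and this term is a classical anti-windup compensator. For fixed strongly connected graphs with self-loops, and under the assumptions on the costs made in [1], we determine how far this protection extends.

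1. On every graph, limits that fluctuate by a factor at most $\beta$ are harmless for stepsizes below a constant times $1/\beta$. The constant depends neither on the limits nor on the initial condition. Saturation only delays the exponential convergence bound, by a time proportional to the initial error.
2. If the graph is not *circular* (Definition 3.2), the stepsize need not depend on the limits at all. Agents may even freeze their estimates for arbitrarily long periods, provided each retains an unbounded range of motion.
3. If the graph is circular, there are weights and convex quadratic costs for which no stepsize is safe against all limits. On these instances the order $1/\beta$ cannot be improved.

**Related Literature:** Linear convergence of the unsaturated algorithm is established in [5] and, for row- and column-stochastic weights, in [1], [6], [7]. We use the coordinates introduced in [2].

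The closest works on bounded inputs are [8], [9]. They design bounded protocols for optimal consensus, with fixed bounds, on undirected or detail-balanced networks. The discrete-time PI protocols of [9] assume quadratic costs. Velocity constraints are treated in [10] with vanishing stepsizes. The method of [11] works on digraphs and clips the tracking variable, which does not bound the consensus part of the step. Analyses with intermittent updates assume bounded activation intervals [12] or random participation [13]. They also cover interruptions of communication, which we do not. To our knowledge, global convergence of the rate-limited Gradient Tracking on unbalanced digraphs was not known even for constant limits, and neither was the graph criterion.

For consensus without costs, constant saturations are known to be harmless [14], whereas time variation can prevent agreement on digraphs [15]. The cut-balance condition of [16] does not apply here, since a frozen agent influences its neighbors without being influenced by them.

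Our proofs borrow three ideas. Absolute probability sequences were used for the Gradient Tracking in [17]. Counting sign changes along cycles is familiar from monotone cyclic systems [18]. The rotating schedules that we construct are related to scheduling by edge reversal [19].

**Organization:** Section II introduces the rate-limited algorithm. Section III identifies its anti-windup action and defines circular graphs. Section IV states and proves the main results.

## II. The Rate-Limited Gradient Tracking

### A. Distributed Consensus Optimization

A network of $N\ge2$ agents seeks the minimizer of
$$f(\mathrm x):=\sum_{i=1}^N f_i(\mathrm x),\qquad \mathrm x\in\mathbb R^d,$$
where only agent $i$ knows $f_i$.

**Assumption 2.1:** Each $f_i$ has a Lipschitz continuous gradient.

**Assumption 2.2:** The function $f$ is strongly convex.

The individual costs need not be convex. We denote the minimizer by $\mathrm x_\star$ and set $\nabla\mathbf F(x):=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

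The graph $\mathcal G=(\{1,\dots,N\},\mathcal E)$ is strongly connected and has all self-loops. The relation $(i,j)\in\mathcal E$, also written $j\in\mathcal N_i$, means that $i$ receives from $j$. The weights $R=[r_{ij}]$ and $C=[c_{ij}]$ are *admissible* if $R$ is row stochastic, $C$ is column stochastic, and both are positive exactly on $\mathcal E$. The positive vectors $\pi_R,\pi_C$ have unit sum and satisfy $\pi_R^\top R=\pi_R^\top$ and $C\pi_C=\pi_C$. We set $L:=I-R$.

Matrices act blockwise on $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$. With $|\cdot|$ the Euclidean norm, we write
$$\|x\|:=\max_i|x_i|,\qquad \|x\|_1:=\sum_i\pi_{R,i}|x_i|,\qquad \operatorname{osc}(x):=\max_{i,j}|x_i-x_j|.$$
Since $\ker L=\operatorname{span}(\mathbf 1)$, there is $c_0$, depending only on $R$, such that
$$\|Lx\|_1\le\operatorname{osc}(x)\le c_0\|Lx\|_1. \tag{1}$$
Finally, $[t]_+:=\max\{t,0\}$.

### B. Rate Limits

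For $\delta\in[0,\infty]$, let $\operatorname{sat}_\delta(v)$ be the projection of $v\in\mathbb R^d$ onto the ball of radius $\delta$ centered at the origin. Given a stepsize $\gamma>0$ and *limits* $\delta_{i,k}\in[0,\infty]$, we study
$$v_k=(R-I)x_k-\gamma\nabla\mathbf F(x_k)+z_k, \tag{2a}$$
$$x_{i,k+1}=x_{i,k}+\operatorname{sat}_{\delta_{i,k}}(v_{i,k}), \tag{2b}$$
$$z_{k+1}=Cz_k-\gamma(C-I)\nabla\mathbf F(x_k), \tag{2c}$$
with $x_0$ arbitrary and $\mathbf 1^\top z_0=0$. With infinite limits, this is the Gradient Tracking in the canonical coordinates of [1], [2]. The controller (2c) runs at every step and does not know the limits. We measure the error by
$$E_k:=\|x_k-\mathbf 1\mathrm x_\star\|+\|z_k-\gamma\nabla\mathbf F(\mathbf 1\mathrm x_\star)\|.$$

**Definition 2.3:** The limits are *persistent* if $\sum_k\min\{1,\delta_{i,k}\}=\infty$ for every $i$. They are *$(\delta,\beta)$-regular*, with $\delta\in(0,\infty]$ and $\beta\in[1,\infty)$, if $\delta_{i,k}\ge\delta$ for all $i,k$, and some agent $p$ satisfies $\delta_{p,k}\le\beta\delta$ for all $k$.

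Regular limits are persistent. If each limit stays in an interval $[\delta_i,\beta\delta_i]$ with $\delta_i>0$, the limits are $(\min_i\delta_i,\beta)$-regular. In particular, constant positive limits are regular with $\beta=1$, however much they differ among agents.

## III. Windup of the Embedded Integral Action

### A. The Gradient Tracking Embeds an Anti-Windup Action

Following [1], let $\eta:=(C-I)x-z$ and $e:=(C-I)(R-I)x$. Equations (2a) and (2c) give $z_{k+1}-z_k=(C-I)v_k-e_k$. Hence, with $\operatorname{sat}(v_k)$ collecting the steps in (2b),
$$v_k=(R+C-2I)x_k-\gamma\nabla\mathbf F(x_k)-\eta_k, \tag{3a}$$
$$\eta_{k+1}=\eta_k+e_k+(C-I)\big(\operatorname{sat}(v_k)-v_k\big). \tag{3b}$$

Without saturation, (3) is the PI controller of [1]. The last term of (3b) feeds the difference between the applied and the commanded step back to the integrator. This is *back-calculation* anti-windup [3], with gain $C-I$.

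### B. The Integral Action Alone Winds Up

The additional term is essential.

**Proposition 3.1:** Let $d=2$ and $f_i(\mathrm x)=|\mathrm x|^2/2$. On the directed ring with $N\ge3$, let $(Rx)_i=(x_i+x_{i-1})/2$ and $C=R$. Let $\gamma$ be any stepsize for which all unsaturated solutions converge to the optimum. If the last term of (3b) is removed, then for every common constant limit $\delta\in(0,\infty)$ there is a nonconvergent solution with $\mathbf 1^\top\eta_0=0$.

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, and take $x$ and $\eta$ proportional to $(\varsigma^j)_{j=1}^N$, where $\varsigma=\exp(2\pi\mathrm i/N)$. On this vector, $L$ acts as the nonreal number $\mu=(1-\varsigma^{-1})/2$.

Replace the saturation by a gain $\lambda\in(0,1]$. The two eigenvalues $1+\zeta$ of the resulting linear system satisfy
$$\zeta^2+\lambda(2\mu+\gamma)\zeta+\lambda\mu^2=0.$$
For $\lambda=1$, both lie in the open unit disk. As $\lambda\to0$ we have $\zeta=\pm\mathrm i\mu\sqrt\lambda+O(\lambda)$, so one lies outside the closed disk. Thus, for some $\lambda\in(0,1)$, there is a root with $|1+\zeta|=1$, and $\zeta\neq0$.

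Along the corresponding eigensolution, $|v_{i,k}|$ is positive and independent of $i$ and $k$. Scaling it so that $|v_{i,k}|=\delta/\lambda$ gives a nonconvergent solution of the saturated system. □

### C. Circular Networks

Time-varying limits can act as a schedule that decides who moves. On a directed ring, such a schedule can carry a high and a low value around the network, so that each is copied and neither is averaged out. The following definition captures the graphs on which this is possible.

**Definition 3.2:** A *phase assignment* is a nonconstant map $\phi:\{1,\dots,N\}\to\mathbb R/\mathbb Z$ such that
$$\phi_i-\phi_j\in[0,\tfrac12)\pmod 1\qquad\text{for all }(i,j)\in\mathcal E.$$
The graph $\mathcal G$ is *circular* if it has a phase assignment.

Directed rings with $N\ge3$ are circular. So is every circulant graph in which agent $i$ receives from agents $i-l$ with $0\le l<N/2$: take $\phi_i=i/N$.

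A bidirectional link forces equal phases. Hence a graph whose bidirectional links connect all agents is not circular.

Neither is a graph in which one agent is heard by all others. In that case all phases lie in a half-open half-circle, their representatives are monotone along links, and strong connectivity makes them equal.

The exponential graph on $N=2^m$ agents, with jumps $1,2,\dots,N/2$, is not circular either. Indeed, if $\phi$ has period $2l$ and $l$ is a jump, the defining condition forces period $l$.

## IV. Stability Analysis

### A. Main Results

In the first two theorems, the constants depend only on $R$, $C$, and the Lipschitz and strong convexity constants.

**Theorem 4.1:** Let Assumptions 2.1 and 2.2 hold. There exist $\gamma^\star,\kappa,M>0$ such that, for all $(\delta,\beta)$-regular limits and all $\gamma\in(0,\gamma^\star/\beta]$, every solution of (2) satisfies
$$E_k\le ME_0\exp\Big(-\kappa\gamma\,\big[k-M\beta E_0/\delta\big]_+\Big)\qquad\forall k\in\mathbb N. \tag{4}$$

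For constant limits, (4) is an ordinary exponential bound delayed by $ME_0/\delta$ steps. A delay of this order is unavoidable, since an agent with limit $\delta$ needs at least $D/\delta$ steps to travel a distance $D$.

**Theorem 4.2:** Let Assumptions 2.1 and 2.2 hold, and let $\mathcal G$ be noncircular. There exist $\gamma^\star,\kappa,M>0$ such that, for all persistent limits and all $\gamma\in(0,\gamma^\star]$, every solution of (2) satisfies $\sup_kE_k\le ME_0$ and $E_k\to0$. If, in addition, $\delta_{i,k}\ge\delta>0$ for all $i,k$, then (4) holds with $\beta$ replaced by $1$.

Taking $\delta_{i,k}\in\{0,\infty\}$ shows that, on these graphs, the estimates may be updated in any order in which each is updated infinitely often.

The converse involves the quantity $\theta:=\pi_R^\top\pi_C$, which also appears in the passivity identity of [1, Lemma 4.1].

**Theorem 4.3:** Let $\phi$ be a phase assignment, let $q$ be an agent, and define $\mathcal P:=\{i:\phi_q-\phi_i\in(0,\frac12)\bmod 1\}$. Suppose that
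$$\sum_{i\in\mathcal P}\pi_{R,i}\pi_{C,i}>\theta/2. \tag{5}$$
Take $f_q(\mathrm x)=|\mathrm x|^2/2$ and $f_i=0$ for $i\ne q$. Then there is $\bar c>0$ with the following property. For every $\gamma>0$ and every $\beta\ge\bar c(\gamma+1/\gamma)$, there are limits $\delta_{i,k}\in\{1,\beta\}$ and an initial estimate $x_0$ such that the solution of (2) with $z_0=0$ has $(x_{q,k})_k$ unbounded.

These limits are $(1,\beta)$-regular. For $\beta\ge2\bar c$, the stepsize $2\bar c/\beta$ therefore fails, so the order $1/\beta$ in Theorem 4.1 is sharp whenever (5) holds.

For example, consider the directed ring with agents $0,\dots,N-1$ and doubly stochastic weights. Take $q=0$, $\phi_0=0$, $\phi_1=1/3$, and $\phi_i=2/3$ for $i\ge2$. Then $\mathcal P$ has $N-2$ elements, and (5) holds for all $N\ge5$.

**Corollary 4.4:** The following are equivalent.

(i) The graph $\mathcal G$ is not circular.

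(ii) For all admissible weights and all costs satisfying Assumptions 2.1 and 2.2, there is a stepsize for which every solution of (2) converges to the optimum under all persistent limits.

*Proof:* Theorem 4.2 shows that (i) implies (ii).

If $\mathcal G$ is circular, some link $(q,j)$ has $\phi_q\neq\phi_j$, and then $j\in\mathcal P$. Take any admissible $R,C$, and replace the $j$-th column of $C$ by $(1-t)\mathbf e_j+tC\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector and $t\in(0,1)$. This preserves admissibility and multiplies $\pi_{C,j}$ by $1/t$ before normalization. Hence (5) holds for small $t$, and Theorem 4.3 contradicts (ii). □

The stability proofs rest on two lemmas about the forced consensus system
$$x_{k+1}=x_k+D_kv_k,\qquad v_k=-Lx_k+w_k, \tag{6}$$
where $D_k=\operatorname{diag}(\lambda_{1,k},\dots,\lambda_{N,k})$ has *gains* $\lambda_{i,k}\in[0,1]$. The matrices
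$$\Phi_{k,l}:=(I-D_{k-1}L)\cdots(I-D_lL),\qquad \Phi_{l,l}:=I,$$
are row stochastic.

We divide time into *rounds*. Set $k_0=0$, and let $k_{n+1}$ be the least $k>k_n$ such that $\sum_{l=k_n}^{k-1}\lambda_{i,l}\ge1$ for all $i$. If there is no such $k$, this and all later round times are infinite. By minimality, within any round some agent has total gain at most $2$.

For a finite horizon $T$, define
$$A_k:=\|Lx_k\|_1,\qquad \tau_k:=\sum_{l<k}\Phi_{k,l+1}D_l\mathbf 1,$$
$$W:=\|w_0\|+\sum_{k<T}\|w_{k+1}-w_k\|,\qquad X:=\sum_{k<T}\|x_{k+1}-x_k\|.$$

**Lemma 4.5:** For every $K\ge1$ there is $c$, depending only on $R$ and $K$, such that the following hold whenever $T\le k_K$.

(a) For $k\le T$, we have $\tau_k\le c\mathbf 1$ and $\|x_k-\Phi_{k,0}x_0\|\le cW$. If $T\ge k_1$, then $\tau_T\ge\frac12\mathbf 1$.

(b) $X+\max_{k\le T}\|v_k\|\le c(A_0+W)$.

**Lemma 4.6:** For every sufficiently large $K$ there are $\epsilon,c>0$, depending only on $R$ and $K$, such that, if $T=k_K<\infty$, then
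$$A_T\le(1-\epsilon/b)A_0+cW \tag{7}$$
in each of the following cases:

(i) $\lambda_{i,k}v_{i,k}=\operatorname{sat}_{\delta_{i,k}}(v_{i,k})$ for $(\delta,\beta)$-regular limits, and $b=\beta$;

(ii) $\mathcal G$ is not circular, the gains are arbitrary, and $b=1$.

The lemmas are proved in Sections IV-C to IV-E.

### B. Proof of Theorems 4.1 and 4.2

Let $b=\beta$ for Theorem 4.1 and $b=1$ for Theorem 4.2. We assume throughout that $\gamma b$ is below a sufficiently small constant. The letter $c$ denotes constants that are independent of $\gamma$, the limits and the solution, and that may change from line to line.

*1) Reduction to (6).* Fix a solution and let $s_k:=\nabla\mathbf F(x_k)-z_k/\gamma$. Then (6) holds with $w_k=-\gamma s_k$ and $\lambda_{i,k}=\min\{1,\delta_{i,k}/|v_{i,k}|\}$, where the gain is $1$ if $v_{i,k}=0$. Moreover,
$$s_{k+1}=Cs_k+\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k),\qquad \mathbf 1^\top s_k=\mathbf 1^\top\nabla\mathbf F(x_k).$$
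Put $\tilde s_k:=(I-\pi_C\mathbf 1^\top)s_k$ and $B_k:=\|\tilde s_k\|$. The matrix $\tilde C:=C-\pi_C\mathbf 1^\top$ is Schur, and
$$\tilde s_{k+1}=\tilde C\tilde s_k+(I-\pi_C\mathbf 1^\top)\big(\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k)\big). \tag{8}$$
Fix $K$ so large that Lemma 4.6 applies and $\|\tilde C^k\|\le\frac12$ for all $k\ge K$.

Choose stochastic vectors $\omega_k$ with $\omega_k^\top=\omega_{k+1}^\top(I-D_kL)$. They are obtained as limits of $\Phi_{n,k}^\top\mathbf 1/N$ along a diagonal subsequence in $n$. Define $y_k:=\omega_k^\top x_k$ and $Y_k:=|y_k-\mathrm x_\star|$. By (1), $\|x_k-\mathbf 1y_k\|\le c_0A_k$. Therefore
$$\|s_k-\pi_C\nabla f(y_k)\|\le B_k+cA_k,\qquad \|s_k\|\le c(Y_k+A_k+B_k). \tag{9}$$

*2) Estimates over $K$ rounds.* Let $T\le k_K$ be finite, and write $Y,A,B$ for $Y_0,A_0,B_0$. Summing (8) gives $\sum_{k\le T}B_k\le c(B+X)$. Since $(C-I)s_k=(C-I)\tilde s_k$, it follows that
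$$\sum_{k<T}\|s_{k+1}-s_k\|\le c(B+X). \tag{10}$$
Thus $W\le c\gamma(Y+A+B+X)$. Combining this with Lemma 4.5(b), for small $\gamma$ we obtain
$$W\le c\gamma(Y+A+B),\qquad X+\max_{k\le T}\|v_k\|\le c(A+\gamma Y+\gamma B). \tag{11}$$

If $k_K$ were infinite, (11) would bound $v_k$ for all $k$. Persistence would then give $\sum_k\lambda_{i,k}=\infty$ for every $i$, a contradiction. We may therefore take $T=k_K\ge K$.

We have
$$y_T=y_0-\gamma\sum_{k<T}\omega_{k+1}^\top D_ks_k,\qquad \sum_{k<T}\omega_{k+1}^\top D_k\mathbf 1=\omega_T^\top\tau_T\in[\tfrac12,c].$$
Hence $\bar\tau:=\sum_{k<T}\omega_{k+1}^\top D_k\pi_C$ lies between two positive constants. By (9)–(11),
$$\|s_k-\pi_C\nabla f(y_0)\|\le c(A+B+\gamma Y)\qquad (k\le T).$$
So $y_T$ differs from the gradient step $y_0-\gamma\bar\tau\nabla f(y_0)$ by at most $c\gamma(A+B+\gamma Y)$. For small $\gamma$, that step contracts the distance to $\mathrm x_\star$ by the factor $1-\gamma\bar\tau\mu_f$, where $\mu_f$ is the strong convexity modulus.

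Together with (7), (8) and (11), this yields fixed constants $\kappa_1\le1\le c_1$ such that
$$\begin{aligned}
Y_T&\le(1-3\kappa_1\gamma)Y+c_1\gamma(A+B),\\
A_T&\le(1-\epsilon/b)A+c_1\gamma(Y+A+B),\\
B_T&\le\tfrac12B+c_1(A+\gamma Y+\gamma B).
\end{aligned}$$

*3) Lyapunov function.* Let $a:=\kappa_1/c_1$ and $U_k:=Y_k+aA_k+8c_1\gamma B_k$. For small $\gamma b$,
$$\begin{aligned}
U_T-U_0&\le(-2\kappa_1\gamma+8c_1^2\gamma^2)Y+(10c_1^2\gamma-a\epsilon/b)A+(-2c_1\gamma+8c_1^2\gamma^2)B\\
&\le-\kappa_1\gamma Y-\frac{a\epsilon}{2b}A-c_1\gamma B.
\end{aligned}\tag{12}$$
In particular, $U_T\le(1-\kappa_2\gamma)U_0$ for a constant $\kappa_2>0$. The same estimates hold on each subsequent window of $K$ rounds.

From (1), (9) and the identity
$$z_k-\gamma\nabla\mathbf F(\mathbf 1\mathrm x_\star)=\gamma\big(\nabla\mathbf F(x_k)-\nabla\mathbf F(\mathbf 1\mathrm x_\star)\big)-\gamma s_k,$$
we get $E_k/c\le U_k\le cE_k$. By (11), the error within a window is at most $c$ times its value at the start of the window. Consequently, for a constant $\kappa>0$,
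$$E_k\le cE_0\exp(-\kappa\gamma n)\qquad\text{for }k_n\le k<k_{n+1}. \tag{13}$$
This proves boundedness and convergence.

*4) Duration of the rounds.* Suppose that all limits are at least $\delta$. A round during which $\|v_k\|\le V$ lasts at most $1+V/\delta$ steps. By (12), the sum of $A+\gamma Y+\gamma B$ over the starting times of all windows is at most $cbE_0$. Hence (11) gives $k_n\le n+cbE_0/\delta$.

In (13) we therefore have $n\ge k-1-cbE_0/\delta$, and (4) follows. □

### C. Proof of Lemma 4.5

For an agent $p$, let $\psi\ge0$ be the vector of expected hitting times of $p$ for the Markov chain $R$. Thus $\psi_p=0$ and $(L\psi)_i=1$ for $i\ne p$. Since $\pi_R^\top L=0$,
$$\mathbf 1=L\psi+\mathbf e_p/\pi_{R,p}.$$

*(a)* Let $k\le k_1$, and choose $p$ with total gain at most $2$ before time $k$. Because $\Phi_{k,l+1}D_lL=\Phi_{k,l+1}-\Phi_{k,l}$,
$$\tau_k=(I-\Phi_{k,0})\psi+\frac1{\pi_{R,p}}\sum_{l<k}\lambda_{p,l}\Phi_{k,l+1}\mathbf e_p\le\Big(\|\psi\|+\frac2{\pi_{R,p}}\Big)\mathbf 1.$$
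By row stochasticity, the bounds for successive rounds add. The estimate of $x_k-\Phi_{k,0}x_0$ follows from variation of constants and $\|w_l\|\le W$.

Finally, $\tau_{i,k+1}\ge(1-\lambda_{i,k})\tau_{i,k}+\lambda_{i,k}$. After one round this gives $1-\tau_{i,T}\le\prod_{k<T}(1-\lambda_{i,k})\le\frac12$.

*(b)* We have
$$v_{k+1}=(I-LD_k)v_k+w_{k+1}-w_k. \tag{14}$$
The matrix $I-LD_k=I-D_k+RD_k$ is nonnegative and has left eigenvector $\pi_R$ with eigenvalue $1$. It is therefore nonexpansive in $\|\cdot\|_1$. Thus $\|v_k\|\le V:=(A_0+W)/\min_i\pi_{R,i}$.

Let $\nu_k:=(|v_{i,k}|)_i$. From (14),
$$\nu_{k+1}\le\nu_k-LD_k\nu_k+\|w_{k+1}-w_k\|\mathbf 1.$$
Sum this over one round, or over the part of it preceding $T$. The vector $m:=\sum_kD_k\nu_k$ of distances traveled then satisfies $Lm\le2V\mathbf 1$. Also $m_p\le2V$ for an agent $p$ with total gain at most $2$.

The vector $m-2V\psi$ satisfies $(L(m-2V\psi))_i\le0$ for $i\neq p$, so it attains its maximum at $p$. Hence $m\le2V(1+\|\psi\|)\mathbf 1$. Summing over agents and rounds proves (b). □

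### D. Proof of Lemma 4.6(i)

Let $r$ be the smallest positive entry of $R$, and let $\rho:=(r/2)^N$. Both parts of the lemma use the following fact.

**Pinning property.** *Let $u_k\in\mathbb R^N$ satisfy $u_{k+1}\le(I-D_kL)u_k$ over $N$ consecutive rounds. Suppose that $u\le m\mathbf 1$ initially and that $u_p\le m-h$ throughout, with $h\ge0$. Then $u\le(m-\rho h)\mathbf 1$ at the end.*

Indeed, the bound $u\le m\mathbf 1$ persists. Suppose that $u_j\le m-h'$ from the start of some round onward, and that $j\in\mathcal N_i$. Then $(Ru)_i\le m-rh'$. Since $\prod_k(1-\lambda_{i,k})\le\frac12$ over a round, $u_i\le m-rh'/2$ from the end of that round onward. Induction on the distance from $p$ proves the property.

If $A_0=0$, then (7) follows from Lemma 4.5(b). Otherwise, let $p$ be as in Definition 2.3. We distinguish short and long windows.

*1) The case $\beta\delta T\le A_0/8$.* Agent $p$ stays within $A_0/8$ of $x_{p,0}$. Set $\xi_k:=\Phi_{k,0}x_0$. By Lemma 4.5(a),
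$$\varrho:=\max_{k\le T}|\xi_{p,k}-x_{p,0}|\le A_0/8+cW.$$
By convexity, the numbers $u_{i,k}:=[\,|\xi_{i,k}-x_{p,0}|-\varrho\,]_+$ satisfy $u_{k+1}\le(I-D_kL)u_k$. Also $u_{p,k}=0$ and $\|u_0\|\le c_0A_0$.

Repeated use of the pinning property gives $\|u_T\|\le(1-\rho)^{\lfloor K/N\rfloor}c_0A_0$. For large $K$, therefore,
$$A_T\le2\|x_T-\mathbf 1x_{p,0}\|\le2\varrho+2\|u_T\|+cW\le A_0/2+cW.$$

*2) The case $\beta\delta T>A_0/8$.* Put $h:=A_0/(8\beta T)$, so that $h<\delta$. Consider the Huber function
$$H(v):=\min_{v'+v''=v}\Big\{\frac{|v'|^2}{2h}+|v''|\Big\}.$$
The minimum is attained at $v'=\operatorname{sat}_h(v)$, and $|v|-h/2\le H(v)\le|v|$. Let $\mathcal H_k:=\sum_i\pi_{R,i}H(v_{i,k})$.

Split $v_k=v'+v''$ optimally, agent by agent. Since every limit exceeds $h$, we have $D_kv_k=v'+D'v''$ for a diagonal matrix $D'$ with entries in $[0,1]$. Then (14) becomes
$$v_{k+1}=Rv'+\big[(I-LD')v''+w_{k+1}-w_k\big].$$
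Using this splitting to bound $\mathcal H_{k+1}$, we obtain
$$\mathcal H_{k+1}\le\mathcal H_k-\frac{Q}{2h}+\|w_{k+1}-w_k\|, \tag{15}$$
where
$$Q:=\sum_i\pi_{R,i}\big(|v_i'|^2-|(Rv')_i|^2\big)=\frac12\sum_{i,j,l}\pi_{R,i}r_{ij}r_{il}|v'_j-v'_l|^2.$$
The self-loops and connectivity give $Q\ge g\operatorname{osc}(v')^2$, with $g\in(0,1]$ depending only on $R$.

Suppose that $\|v_k\|_1\ge2(W+h)$. We have $\langle v'_i,v_{i,k}\rangle\ge h(|v_{i,k}|-h)$ and $|\pi_R^\top v_k|=|\pi_R^\top w_k|\le W$. Hence
$$\operatorname{osc}(v')\|v_k\|_1\ge\sum_i\pi_{R,i}\langle v'_i-v'_1,v_{i,k}\rangle\ge h(\|v_k\|_1-h-W)\ge\frac h2\|v_k\|_1,$$
and so $Q/(2h)\ge gh/8$.

If $\|v_k\|_1\ge2(W+h)$ for all $k<T$, then summing (15) and taking $K\ge8/g$ gives
$$A_T\le A_0+\frac h2-\frac{gTh}8+2W\le\Big(1-\frac g{128\beta}\Big)A_0+2W.$$
Otherwise, $\|v_k\|_1<2(W+h)$ at some $k<T$. Then (14) gives $A_T\le2h+4W\le A_0/4+4W$. This proves (7) in all cases. □

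### E. Proof of Lemma 4.6(ii)

Let $K_0:=N^4+N$. We claim that there is $\rho_0<1$ such that
$$\operatorname{osc}(\Phi_{k_{K_0},0}\,\xi)\le\rho_0\operatorname{osc}(\xi) \tag{16}$$
for all $\xi\in\mathbb R^N$ and all gains that complete $K_0$ rounds.

Projection onto lines extends (16) to any dimension $d$. Iterating it and using (1) and Lemma 4.5(a) then gives $A_T\le A_0/2+cW$ for large $K$. It thus suffices to prove the claim. We suppose that it fails, and construct a phase assignment.

*1) A limiting trajectory.* There are unforced trajectories $\xi^{(n)}$ in $[0,1]^N$, each covering $K_0$ rounds, whose final oscillations tend to $1$. Interpolate each one linearly, and traverse its $m$-th round at constant speed during $[m-1,m]$. By Lemma 4.5(b), these curves have a common Lipschitz constant. A subsequence converges uniformly to a Lipschitz curve $\xi:[0,K_0]\to[0,1]^N$.

Oscillation does not increase along an unforced trajectory. Hence, at every integer time, some coordinate of $\xi$ equals $0$ and some equals $1$. The curve has two further properties.

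**P1.** *Every coordinate takes both values $0$ and $1$ on each interval $[m,m+N]\subset[0,K_0]$ with $m$ an integer.*

If $\xi_p<1$ on such an interval, then $\xi_p^{(n)}\le1-h$ there for some $h>0$ and all large $n$. The pinning property gives $\xi(m+N)\le(1-\rho h)\mathbf 1$, a contradiction. The value $0$ is treated symmetrically.

**P2.** *If $\xi_i(t)=1$ and $\xi_i<1$ on some interval $[t-t_0,t)$ with $t_0>0$, then $\xi_j(t)=1$ for all $j\in\mathcal N_i$. The symmetric statement holds for $0$.*

Let $t_n'$ be the first maximizer of $\xi_i^{(n)}$ on $[t-t_0,t]$. Then $t'_n\to t$ and $\xi_i^{(n)}(t_n')\to1$. For large $n$, this coordinate is strictly increasing on the interpolation segment through which $t_n'$ is reached. Let $t_n$ be the initial time of that segment.

Along the segment, the coordinate moves toward $(R\xi^{(n)}(t_n))_i$ without passing it. Hence $(R\xi^{(n)}(t_n))_i\to1$, and so $\xi_j^{(n)}(t_n)\to1$ for every $j\in\mathcal N_i$.

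Taking $j=i$ shows that $\xi_i^{(n)}$ tends to $1$ uniformly on $[t_n,t_n']$. Since $\xi_i<1$ on $[t-t_0,t)$, this forces $t_n\to t$, and P2 follows.

*2) Counting flips.* For $t\ge N$, let the *label* $\ell_i(t)\in\{0,1\}$ be the last of these two values taken by $\xi_i$ on $[0,t]$. Labels are right-continuous and have finitely many jumps, which we call *flips*.

By P1, every agent flips in each window $(m,m+N]$ with integer $m\ge N$. By P2, if $i$ flips at time $t$, then
$$\ell_j(t)=\ell_i(t)\qquad\text{for all }j\in\mathcal N_i. \tag{17}$$

Let $n_i(t)$ count the flips of $i$ in $(N,t]$. For each link $(i,j)$ with $i\neq j$, define
$$d_{ij}(t):=n_j(t)-n_i(t)-|\ell_i(t)-\ell_j(t)|.$$
By (17), $d_{ij}$ does not change when $i$ flips, whether or not $j$ flips at the same time. If $j$ flips and $i$ does not, then $d_{ij}$ is unchanged when their labels previously agreed, and increases by $2$ when they disagreed. Call the latter event a *collision*.

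Along a simple directed cycle, the sum of the $d_{ij}$ always belongs to $[-N,0]$. Every link lies on such a cycle, so each link has at most $N/2$ collisions. There are thus at most $N^3/2$ collisions in total. Among the $N^3$ windows $(m,m+N]$ with $m=N,2N,\dots,N^4$, at least one contains none.

*3) The phases.* Fix such a window, and let $t_i$ be the time of the first flip of $i$ in it. Consider a link $(i,j)$.

- If $\ell_i(m)=\ell_j(m)$, then (17) implies $t_j\le t_i$.
- If $\ell_i(m)\ne\ell_j(m)$, then $t_j<t_i$ would produce a collision, and $t_j=t_i$ would violate (17). Hence $t_i<t_j$.

Since $|t_i-t_j|<N$, the map
$$\phi_i:=\frac{\ell_i(m)}2+\frac{t_i-m}{2N}\pmod1$$
satisfies $\phi_i-\phi_j\in[0,\frac12)$ in both cases. Both labels occur at time $m$, and they give phases in disjoint half-circles, so $\phi$ is nonconstant. Thus $\mathcal G$ is circular, a contradiction. □

### F. Proof of Theorem 4.3

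It suffices to take $d=1$, since a coordinate axis is invariant. We construct a sweep that reverses a sign pattern and increases its amplitude by a fixed factor.

*1) Order and profile.* Rotate the phases so that $\phi_q=1$, and represent them in $(0,1]$. Define
$$(\sigma_i,t_i):=\begin{cases}(+1,\ \phi_i)&\text{if }\phi_i\le\frac12,\\(-1,\ \phi_i-\frac12)&\text{otherwise.}\end{cases}$$
For every link $(i,j)$, Definition 3.2 gives
$$\sigma_j=\sigma_i\ \text{ if }t_j\le t_i,\qquad \sigma_j=-\sigma_i\ \text{ if }t_j>t_i. \tag{18}$$
Moreover, $\sigma_q=-1$, and every $i\in\mathcal P$ has $\sigma_i=-1$ and $t_i<t_q$.

Let $\varepsilon_i=1$ on $\mathcal P$ and $\varepsilon_i=-1$ elsewhere. By (5),
$$\Theta:=\sum_i\pi_{R,i}\pi_{C,i}\varepsilon_i\in(0,1].$$
The equations $(L\chi)_i=\pi_{C,i}\varepsilon_i-\Theta$ have a solution with $\chi_q=0$, because their right-hand side is orthogonal to $\pi_R$. Set
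$$u:=\mathbf 1+\gamma\chi,\qquad \bar u_i:=\max\{1,|u_i|\},\qquad \Omega:=\max_i\bar u_i,\qquad \epsilon:=\frac{\gamma\Theta}{6(\Omega+\gamma)}\le\frac16.$$
Since $\Omega\le1+\gamma\|\chi\|$, we can choose $\bar c$, independently of $\gamma$, so that $\beta\ge\bar c(\gamma+1/\gamma)$ implies $\beta\ge12N\Omega/\epsilon$.

We say that $x$ *has amplitude $\alpha$* if, for all $i$,
$$-\sigma_ix_i\ge(u_i-\epsilon)\alpha,\qquad |x_i|\le(\bar u_i+\epsilon)\alpha. \tag{19}$$

*2) Initialization.* Take $z_0=0$ and $x_{i,0}=-\sigma_iu_i\alpha$, with $\alpha$ large. Here $s_k=\pi_Cx_{q,k}+\tilde s_k$. Since all steps have length at most $\beta$, (8) gives $\|\tilde s_k\|\le\|\tilde C^k\tilde s_0\|+c\beta$.

Keep all limits equal to $1$ for $O(\log\alpha)$ steps. From then on,
$$\|\tilde s_k\|\le c_2\beta$$
for every choice of limits in $\{1,\beta\}$, with $c_2$ depending only on $C$. For large $\alpha$, (19) still holds after this initial period. We also take $\alpha$ so large that
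$$\beta\le\epsilon\alpha/2,\qquad \gamma\Theta\alpha/2\ge(1+c_2\gamma)\beta. \tag{20}$$

*3) One sweep.* Suppose that $x$ has amplitude $\alpha$, and let $\alpha':=(1+\epsilon)\alpha$. Define the *deficit* of agent $i$ as $\Delta_i:=\alpha'u_i-\sigma_ix_i$.

Process the groups of agents with equal $t_i$ in increasing order of $t_i$. While the current group contains a positive deficit, select an agent with the largest deficit in that group. Give it the limit $\beta$, and give all other agents the limit $1$. When the group has no positive deficit, pass to the next group.

We show by induction that each selected agent $i$ moves by exactly $\sigma_i\beta$. Suppose that this is true of the first $k$ steps. The quantity $\sum_j[\Delta_j+\beta]_+$ is initially at most $3N\Omega\alpha$, and each of these steps decreases it by at least $\beta-(N-1)\ge\beta/2$. Hence
$$k\le6N\Omega\alpha/\beta\le\epsilon\alpha/2, \tag{21}$$
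and $k+\beta\le\epsilon\alpha$.

Unselected agents move by at most $1$ per step, and selected agents pass their targets by less than $\beta$. Therefore
$$\begin{aligned}
-\sigma_jx_j&\ge(u_j-2\epsilon)\alpha&&\text{in groups not yet started},\\
\sigma_jx_j&\ge\alpha'u_j-\epsilon\alpha&&\text{in completed groups},\\
|x_j|&\le\bar u_j\alpha'+\epsilon\alpha&&\text{for all agents}.
\end{aligned}\tag{22}$$

Let $i$ be the next selected agent. By (18), (22) and the maximality of $\Delta_i>0$, every $j\in\mathcal N_i$ satisfies
$$\sigma_ix_j\ge\alpha'u_j-\Delta_i-3\epsilon\Omega\alpha.$$
Since $\sigma_ix_i=\alpha'u_i-\Delta_i$, this gives
$$-\sigma_i(Lx)_i\ge\gamma\alpha'(\Theta-\pi_{C,i}\varepsilon_i)-3\epsilon\Omega\alpha.$$

We also have $-\sigma_ix_q\ge\varepsilon_i\alpha'-3\epsilon\alpha$. For $i\in\mathcal P$, this follows from the first line of (22), because the group of $q$ has not started and $u_q=1$. For $i\notin\mathcal P$, it follows from the third line.

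Substituting into $v_i=-(Lx)_i-\gamma\pi_{C,i}x_q-\gamma\tilde s_i$, the terms in $\varepsilon_i$ cancel, and
$$\sigma_iv_i\ge\gamma\Theta\alpha'-3\epsilon(\Omega+\gamma)\alpha-c_2\gamma\beta\ge\frac{\gamma\Theta\alpha}2-c_2\gamma\beta\ge\beta.$$
This completes the induction.

*4) Repetition.* By (21), the sweep terminates. By (22), the vector $-x$ then has amplitude $\alpha'$. The dynamics is odd in $(x,z)$, and (20) remains valid as $\alpha$ grows, so the sweep can be repeated indefinitely with alternating signs. After $n$ sweeps,
$$(-1)^nx_q\ge(1-\epsilon)(1+\epsilon)^n\alpha.$$
Recording the limits used along this solution gives the required sequence. □

## V. Conclusions

The distributed realization of the integral action in the Gradient Tracking comes with an anti-windup compensator. Under the standing assumptions, it guarantees global convergence with constant rate limits at all sufficiently small stepsizes. It withstands arbitrary persistent limits, for all weights and costs, exactly on noncircular graphs. On every circular graph there are instances whose safe stepsize is inversely proportional to the fluctuation of the limits.

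The constants in Theorem 4.2 come from a compactness argument and are not explicit. For given weights on a circular graph, we have proved only that (5) is sufficient for windup. Coordinatewise saturations in dimension $d>1$ are not covered.
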